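# Differentially private low-rank trace regression with fewer than $rd/\varepsilon$ observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-$r$ matrix $M\in\mathbb R^{d_1\times d_2}$ is observed through $n$ standard Gaussian measurements with noise level at most $\sigma$. Let $d=d_1\vee d_2$. We give a polynomial-time estimator that is $(\varepsilon,\delta)$-differentially private on every data set. Up to logarithmic factors, it attains the minimax error $\sigma\sqrt{rd/n}+\sigma rd/(n\varepsilon)$, whatever the norm and condition number of $M$. For $\varepsilon\ge r/d^2$ it needs $\widetilde O(rd+(rd/\varepsilon)^{2/3})$ observations. Earlier efficient methods, even for ordinary linear regression, need the number of parameters divided by $\varepsilon$. With unlimited computation, $\widetilde O(rd+1/\varepsilon)$ observations suffice. Under the planted sparse vector conjecture, the exponent $2/3$ cannot be improved. Below that threshold, every efficient private estimator has error at least proportional to the smallest nonzero singular value of $M$, even if there is no noise and only the responses are protected.

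## 1 Introduction

Without privacy, $O(rd)$ Gaussian measurements determine a rank-$r$ matrix up to an error that does not depend on the size of the matrix (Candès and Plan, 2011). Zha (2024) studied this problem under differential privacy (DP). That paper's upper bound requires $n\gtrsim rd/\varepsilon$ and contains a term $\sigma_r\,rd/(n\varepsilon)$, where $\sigma_r$ is the $r$-th singular value of $M$. Its lower bound has no such term, and it asks whether one can be proved. We show that the answer depends on the sample size and on the running time.

**Trace regression model.** The data set $Z=\{(X_i,y_i)\}_{i=1}^n$ satisfies
$$y_i=\langle X_i,M\rangle+\xi_i,\qquad \operatorname{rank}(M)\le r\le d_1\wedge d_2 .$$

**Assumption 1 (Gaussian design).** The entries of the $X_i$ are $\mathcal N(0,1)$, the $\xi_i$ are $\mathcal N(0,\sigma_\xi^2)$, and all are independent. The estimator is given $r$ and a positive number $\sigma\ge\sigma_\xi$.

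**Differential privacy.** Two data sets are neighbours if they differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(Z)\in\mathcal Q)\le e^\varepsilon\mathbb P(\mathcal A(Z')\in\mathcal Q)+\delta$ for all neighbours and all events (Dwork et al., 2006). Following Zha (2024), it is *weakly* DP if this holds for all neighbours with the same measurement matrices. Neither definition assumes that the data follow the model. Throughout, $\varepsilon\le1$, $n\ge3$ and $L=\log(n/\delta)$.

**Gaussian mechanism.** If two matrices are within Frobenius distance $\Delta$, adding i.i.d. $\mathcal N(0,9L\Delta^2/\varepsilon^2)$ entries makes them $(\varepsilon/2,\delta/2)$-indistinguishable (Dwork and Roth, 2014, Theorem A.1). We call this *Gaussian noise for sensitivity $\Delta$*.

**Notations.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\|B\|_{(s)}$ for the Euclidean norm of the $s$ largest singular values. Let $\mathcal X(A)=(\langle X_i,A\rangle)_{i\le n}$, with adjoint $\mathcal X^*$, and let $\circ$ be the entrywise product. Fix $U,V$ with $r$ orthonormal columns whose spans contain the column and row spaces of $M$, and put $\mathbb T=\{UB^\top+B'V^\top\}$. The letters $c,C,C_0,\dots$ denote absolute constants, and $\widetilde O$ hides powers of $L$.

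The best rank-$r$ approximation $\operatorname{SVD}_r$ satisfies
$$\|\operatorname{SVD}_r(M+E)-M\|_F\le2\|E\|_{(2r)}.\tag{1}$$
Singular value soft thresholding $\mathcal S_\mu$ is a proximal map, hence firmly nonexpansive. Therefore
$$\|\mathcal S_\mu(Y)-\mathcal S_\mu(Y')\|_F\le\|Y-Y'\|_{(4r)}\quad\text{if both images have rank at most }2r.\tag{2}$$

### 1.1 Main results

Define
$$\mathcal R=\sigma\sqrt{\frac{rd}n}+\sigma\frac{rd}{n\varepsilon},\qquad n_{\rm stat}=rd+\frac1\varepsilon,\qquad n_{\rm poly}=rd+\Big(\frac{rd}\varepsilon\Big)^{2/3}+\frac r\varepsilon .$$
The term $r/\varepsilon$ matters only if $\varepsilon<r/d^2$, in which case the middle term already exceeds $d^2$. For $\varepsilon\ge r/d^2$ and $\delta\le\varepsilon/\sqrt{rd}$, Theorems 1–4 give the following picture of the best Frobenius error, up to logarithmic factors.

| Sample size | Any private estimator | Polynomial-time private estimator |
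|---|---|---|
| $n\ll n_{\rm stat}$ | unbounded over $M$ | unbounded over $M$ |
| $n_{\rm stat}\ll n\ll n_{\rm poly}$ | $\mathcal R$ | $\gtrsim\sigma_r$, under Conjecture 1 |
| $n\gg n_{\rm poly}$ | $\mathcal R$ | $\mathcal R$ |

The conditional entry requires $n$ to be below $n_{\rm poly}$ by an arbitrarily small power of $n$. All other entries are unconditional.

In particular, for $\varepsilon\ge(rd)^{-1/2}$, privacy raises the sample size needed for the minimax rate by only logarithmic factors. Taking $d_2=r=1$ gives the threshold $d+(d/\varepsilon)^{2/3}+1/\varepsilon$ for ordinary linear regression.

### 1.2 Motivations and related works

Zha (2024) calibrates noise to sensitivity bounds that hold with high probability when a record is resampled from the model. The initialization there uses at least $\kappa^4r^2d$ observations, where $\kappa$ is the condition number. Our guarantee covers all neighbouring data sets and is free of $\kappa$.

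The efficient private regression methods known to us need $n\gtrsim p/\varepsilon$ in dimension $p$, up to logarithms (Cai, Wang and Zhang, 2021; Varshney, Thakurta and Jain, 2022; Brown et al., 2024; Anderson et al., 2025). For several low-rank and sparse problems under pure privacy, Chen, Sridharan and Steurer (2026) replace $p$ by the intrinsic dimension. The product with $1/\varepsilon$ remains.

For scalar statistics, Linder et al. (2025) obtain an additive sample cost in time exponential in $1/\varepsilon$. Steinke and Steinke (2025) show that black-box methods cannot avoid such a running time. Brown et al. (2026) save a factor $t$ in samples at a cost $e^{O(t)}$ in time.

Our algorithm builds on several known ideas.

- It uses propose-test-release (Dwork and Lei, 2009) on a ladder indexed by the number of deleted records (Fang, Dong and Yi, 2022; Brown, Hopkins and Smith, 2023). Kothari, Manurangsi and Velingker (2022) combined such a ladder with sum-of-squares relaxations.
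- It reads an estimate from the slope of a randomly tilted optimal value. This is a functional version of the Steiner point (Bubeck et al., 2020; Sellke, 2020).
- Lemma 2(a) is a sparse singular value certificate. Diakonikolas et al. (2025) first reached this threshold, up to an arbitrarily small power of the dimension. Our short proof uses tensor reshaping as in Ge and Ma (2015).
- The proof of Lemma 3 adapts the virtual sequences of Stöger and Zhu (2025).

### 1.3 Organization

Section 2 constructs the initialization, which is the main step. Section 3 gives the lower bounds, Section 4 the final estimator, and Section 5 a discussion. Proofs are in Appendices A to E.

## 2 DP-initialization

### 2.1 Algorithm for DP-initialization

Set
$$\eta=10^{-4},\quad\lambda=\frac{n\sigma}{\sqrt r},\quad\mu=\frac\lambda n,\quad\tau=15\sigma\sqrt L,\quad t=\frac{\eta\lambda}{6\sqrt{dL}},\quad K=\Big\lceil\frac{4L}\varepsilon\Big\rceil,\quad\Gamma=200K\tau^2 .$$
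For a *tilt* $G\in\mathbb R^{d_1\times d_2}$ with $\|G\|\le\eta\lambda$, let
$$\mathcal L_G(A)=\tfrac12\|y-\mathcal X(A)\|^2+\lambda\|A\|_*-\langle G,A\rangle,\qquad f_*(G)=\min_A\mathcal L_G(A).$$
The slope of $-f_*$ is close to $M$. We will replace $f_*$ by a function that one record can change by only $O(\tau^2)$, provided a private test passes. Its slope over tilts with entries of size $t$ then has sensitivity $O(\tau^2/t)=\widetilde O(\sigma\sqrt{rd}/n)$.

To do so, we allow $j$ records to be discarded and relax the resulting problem. Introduce indeterminates $w,e\in\mathbb R^n$, $P\in\mathbb R^{d_1\times r}$ and $Q\in\mathbb R^{d_2\times r}$, where $w_i=1$ marks a discarded record. Put
$$\ell_G=\tfrac12\|e\|^2+\tfrac\lambda2(\|P\|_F^2+\|Q\|_F^2)-\langle G,PQ^\top\rangle,\qquad b=e-y+\mathcal X(PQ^\top).$$
Let $\mathcal P_j(v,G)$ be the set of linear functionals $\widetilde{\mathbb E}$ on polynomials of degree at most 6 with $\widetilde{\mathbb E}1=1$ and
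$$\begin{aligned}
&\widetilde{\mathbb E}\,q^2\ge0\quad(\deg q\le3), &&\widetilde{\mathbb E}\,(w_i^2-w_i)q=0\quad(\deg q\le4),\\
&\widetilde{\mathbb E}\,\big(j-\textstyle\sum_iw_i\big)q^2\ge0\quad(\deg q\le2),\qquad&&\widetilde{\mathbb E}\,(v-\ell_G)q^2\ge0\quad(\deg q\le2).
\end{aligned}$$
This set does not depend on the data. For arrays $q$ of polynomials of degree at most 3, write $[\![q]\!]=(\widetilde{\mathbb E}\sum_kq_k^2)^{1/2}$. This seminorm obeys the Cauchy–Schwarz inequality.

Let $f_j(Z,G)$ be the least $v\in\{\tau^2,2\tau^2,\dots\}$ for which some $\widetilde{\mathbb E}\in\mathcal P_j(v,G)$ satisfies
$$[\![(1-w)\circ b]\!]^2\le j\tau^2/n.\tag{3}$$

We count exact real arithmetic and exact sampling at unit cost. Polynomial time means polynomial in $n,d,K$ and the logarithms of $1/\sigma$ and of the largest input.

**Lemma 1 (Ladder).** For $j\ge1$, a deterministic polynomial-time procedure computes a number $F_j(Z,G)\in[f_{2j+3}(Z,G),f_{2j+2}(Z,G)]$. If $Z'$ equals $Z$ or is a neighbour of $Z$, then
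$$F_{j+1}(Z',G)\le F_j(Z,G).\tag{4}$$

**Algorithm 1 (Private initialization).**

1. Draw $G_1,\dots,G_N$, where $N=16n^2$, with i.i.d. $\mathcal N(0,t^2)$ entries. Return $0$ unless $\max_l\|G_l\|\le\eta\lambda$ and $\sum_l\langle G_l,B\rangle^2\ge Nt^2\|B\|_F^2/4$ for all $B$.
2. For $1\le j\le3K$, compute the vector $F_j$ of values $F_j(Z,\pm G_l)$.
3. Let $s$ be the least $k\in\{0,\dots,K-1\}$ with $\|F_{1+k}-F_{3K-k}\|_\infty\le\Gamma$, or $s=K$ if there is none. Return $0$ if $s+\operatorname{Lap}(2/\varepsilon)>K/2$.
4. Put $\bar F=K^{-1}\sum_{j=K+1}^{2K}F_j$ and compute
$$\operatorname{slope}(\bar F)=\arg\min_B\sum_{l=1}^N\Big(\langle G_l,B\rangle-\frac{\bar F(-G_l)-\bar F(G_l)}2\Big)^2 .$$
5. Add Gaussian noise for sensitivity $\Delta=2\Gamma/(Kt)$, apply $\operatorname{SVD}_r$, and return the result $\widetilde M_0$.

The *exact variant* instead takes $F_j(Z,G)$ to be the minimum of $\ell_G$ over real $(e,P,Q)$ for which $b$ has at most $j$ nonzero entries. It also satisfies (4), but we claim no running time for it.

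### 2.2 Certificates and the penalized estimator

The sample size condition is
$$n\ge C_0L^4\,n_{\rm poly}.\tag{5}$$
The next lemma is the source of the exponent $2/3$.

**Lemma 2 (Certificates).** Under Assumption 1 and (5), with probability at least $1-C/n$, the following hold for all $j\le9K$, all $v,G$, and all $\widetilde{\mathbb E}\in\mathcal P_j(v,G)$.

(a) Every $\mathbb T$-valued polynomial $H$ of degree at most 2 satisfies $[\![w\circ\mathcal X(H)]\!]^2\le\eta n[\![H]\!]^2$.

(b) With $\nu=n+CL^{3/2}d\sqrt n$, all $d_1\times r$ and $d_2\times r$ matrices $P',Q'$ of linear forms satisfy
$$[\![\mathcal X(P'Q'^\top)]\!]\le\sqrt\nu\,[\![\,\|P'\|_F^2+\|Q'\|_F^2\,]\!].$$

Part (a) concerns the fixed space $\mathbb T$. To transfer it to the tangent space of the estimator, we need a spectral norm bound that holds with about $rd$ observations.

**Lemma 3.** Suppose Assumption 1 holds, $n\ge C_0rdL$, and $G$ is fixed with $\|G\|\le\eta\lambda$. With probability at least $1-Cn^{-10}$, $\mathcal L_G$ has a minimizer $A_G$ with the following properties. Writing $\hat\xi=y-\mathcal X(A_G)$ and $Y=A_G+(\mathcal X^*\hat\xi+G)/n$,
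$$\|A_G-M\|_F\le3\sigma,\qquad\|\hat\xi\|_\infty\le\tau,\qquad A_G=\mathcal S_\mu(Y),\qquad\|Y-M\|\le13\eta\mu .$$

### 2.3 Privacy and utility guarantees of the initialization

**Theorem 1.** Algorithm 1 is $(\varepsilon,\delta)$-DP and runs in polynomial time. Under Assumption 1 and (5), for every $M$ of rank at most $r$, with probability at least $1-C/n$,
$$\|\widetilde M_0-M\|_F\le C_1\sigma L^{5/2}\Big(1+\frac{rd}{n\varepsilon}\Big).\tag{6}$$
The exact variant is also $(\varepsilon,\delta)$-DP, and it satisfies (6) as soon as $n\ge C_0L^2n_{\rm stat}$.

Thus $\widetilde M_0$ enters the ball of radius $c_0\sigma_r$ required by Zha (2024) whenever that radius exceeds the right side of (6). In the noiseless model $\sigma$ can be taken arbitrarily small, so any accuracy is reached at the same sample size.

## 3 Minimax and computational lower bounds

Assume without loss of generality that $d_1=d$. Let $\mathbb S$ be the space of matrices supported on the first $r$ columns. It has dimension $rd$, and its elements have rank at most $r$.

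Zha (2024) derives the rate $\mathcal R$ for $n\gtrsim rd/\varepsilon$ from the score attack of Cai, Wang and Zhang (2023). The same method covers all $n$.

**Theorem 2.** Let $\sigma_\xi=\sigma$ and $\delta\le\varepsilon/\sqrt{rd}$. Suppose an $(\varepsilon,\delta)$-DP estimator satisfies $\mathbb P(\|\widetilde M-M\|_F>\alpha)\le10^{-4}$ for all $M\in\mathbb S$, where $0<\alpha<\infty$. Then $\alpha\ge c\mathcal R$ and $n\ge c\,n_{\rm stat}$.

The computational bound rests on the following hypothesis.

**Conjecture 1 (Planted sparse vector).** Fix $\gamma>0$. Let $N\to\infty$ with $p\le N$ and $\rho=N^{1/2+\gamma}/p\le1$. Let $\mathbf G\in\mathbb R^{N\times p}$ be standard Gaussian and let $h$ be a uniformly random unit vector. Let $s\in\mathbb R^N$ have i.i.d. entries that are $0$ with probability $1-\rho$ and otherwise uniform on $[-\sqrt{3/\rho},\sqrt{3/\rho}]$. These three objects are independent. Then no polynomial-time test distinguishes $\mathbf G$ from $\mathbf G(I-hh^\top)+sh^\top$ with advantage $1/3$.

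Mao and Wein (2021) identified the threshold $\rho p\approx\sqrt N$. For nonzero entries $\pm\rho^{-1/2}$, they proved that low-degree polynomials fail beyond it. We use continuous entries because lattice methods solve the exactly discrete case (Zadik et al., 2022). Appendix C checks that the low-degree bound persists.

**Theorem 3.** Assume Conjecture 1 and fix $\gamma>0$. Let $n\to\infty$ with
$$rd\le n\le n^{-\gamma}(rd/\varepsilon)^{2/3},\qquad\delta\le\varepsilon .$$
For any $\sigma_\xi\ge0$, $M_\circ\in\mathbb S$ and $R>0$, no polynomial-time weakly $(\varepsilon,\delta)$-DP estimator satisfies
$$\mathbb P\big(\|\widetilde M-M\|_F\le R/6\big)\ge2/3\quad\text{for all }M\in\mathbb S\text{ with }\|M-M_\circ\|_F\le R .$$

Take $M_\circ$ with $r$ singular values equal to $2R$. Every matrix in the ball then has rank $r$ and condition number at most 3, and $R/6\ge\sigma_r/18$. So an error of order $\sigma_r$ is unavoidable for efficient estimators in this regime.

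## 4 Upper bounds with differential privacy

For $n\le rd/\varepsilon$, the bound (6) is already $\widetilde O(\mathcal R)$. For larger $n$, one correction step suffices.

**Algorithm 2 (Final estimator).** If $n\le rd/\varepsilon$, return the output of Algorithm 1. Otherwise compute $\widetilde M_0$ from half of the records and treat the other $m$ records as follows, with $\varrho=C_2\sigma L^{5/2}$.

1. Scale down each matrix $(y_i-\langle X_i,\widetilde M_0\rangle)X_i$, if necessary, to spectral norm at most $C_3\varrho L\sqrt d$. Let $\widehat B$ be their average and put $\Delta'=2C_3\varrho L\sqrt d/m$.
2. Let $\hat\mu$ be the positive part of $\sigma_{2r+1}(\widehat B)+\Delta'\big(1+K/2+\operatorname{Lap}(2/\varepsilon)\big)$.
3. Add Gaussian noise for sensitivity $2\sqrt r\Delta'$ to $\widetilde M_0+\mathcal S_{\hat\mu}(\widehat B)$, apply $\operatorname{SVD}_r$, and return the result $\widetilde M$.

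**Theorem 4.** Algorithm 2 is $(\varepsilon,\delta)$-DP and runs in polynomial time. Under Assumption 1, if $n\ge CL^4n_{\rm poly}$, then for every $M$ of rank at most $r$, with probability at least $1-C/n$,
$$\|\widetilde M-M\|_F\le CL^5\Big(\sigma\sqrt{\frac{rd}n}+\sigma\frac{rd}{n\varepsilon}\Big).$$
With the exact variant of Algorithm 1, the same privacy and error bounds hold for $n\ge CL^2n_{\rm stat}$.

## 5 Discussion

Once $n\ge CL^2n_{\rm stat}$, Theorem 4 rules out any statistical lower bound on the high-probability error that grows with $\sigma_r$. Theorem 3 shows that such a dependence returns below $(rd/\varepsilon)^{2/3}$ as a cost of computation, and that weak DP does not remove it.

This barrier is not inherited from robust estimation, unlike those of Georgiev and Hopkins (2022). On $\mathbb S$, linear programming corrects a constant fraction of corrupted responses from $O(rd)$ observations (Candès and Tao, 2005). A robust estimator may assume that the design is good. A private estimator must also protect the records when the design only looks good.

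The results have limits. We assume identity covariance, whereas Zha (2024) allows known well-conditioned covariances. For growing $r$ and $\varepsilon<r/d^2$, we do not know whether the term $r/\varepsilon$ is needed. The logarithmic factors are not optimized, and the semidefinite programs are too large for practical use.

## A Proof of Theorem 1

### A.1 Part 1: privacy

The tilts are independent of the data. Fix tilts that pass Step 1. The map $\operatorname{slope}$ is linear, and the second condition in Step 1 gives
$$\|\operatorname{slope}(F)\|_F\le2\|F\|_\infty/t.\tag{7}$$

Let $Z,Z'$ be neighbours. For $k\le K-2$, (4) gives, coordinatewise,
$$0\le F_{2+k}(Z')-F_{3K-k-1}(Z')\le F_{1+k}(Z)-F_{3K-k}(Z).$$
Hence $|s(Z)-s(Z')|\le1$, and the test in Step 3 is $\varepsilon/2$-DP.

Suppose $s(Z)<K$, so that $F_K(Z)-F_{2K+1}(Z)\le\Gamma$. Summing $F_{j+1}(Z)\le F_j(Z')\le F_{j-1}(Z)$ over $K<j\le2K$ gives
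$$\|\bar F(Z)-\bar F(Z')\|_\infty\le\Gamma/K .$$
By (7), the two slopes are within $\Delta$, and composition proves privacy for this pair. The case $s(Z')<K$ is symmetric.

If both scores equal $K$, each run returns $0$ except with probability $\frac12e^{-K\varepsilon/4}\le\delta$. The argument uses only (4), so it covers both variants. The running time follows from Lemma 1.

### A.2 Part 2: discarding records changes the value little

Gaussian designs have the restricted isometry property (Candès and Plan, 2011, Theorem 2.3). By polarization, if $n\ge Crd$, then with probability at least $1-Ce^{-cn}$ the operator $\mathcal D=I-\mathcal X^*\mathcal X/n$ satisfies
$$|\langle\mathcal DB,B'\rangle|\le\eta\|B\|_F\|B'\|_F\quad\text{whenever }\operatorname{rank}B,\operatorname{rank}B'\le5r.\tag{8}$$

Fix a tilt $G$, and work on (8) and the events of Lemmas 2 and 3. We prove
$$f_*-18j\tau^2\le f_j\le f_*+\tau^2\qquad(1\le j\le9K).\tag{9}$$

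*Step 1: geometry.* Let $\hat U,\hat V$ contain the singular vectors of $Y$ whose singular values $\hat\Sigma$ exceed $\mu/2$. There are at most $r$ of them, since $\|Y-M\|<\mu/2$. In particular $A_G$ has rank at most $r$. Evaluation at $w=0$, $e=\hat\xi$ and a balanced factorization of $A_G$ proves the upper bound in (9).

Since $\hat U=Y\hat V\hat\Sigma^{-1}$, we have $\|(I-UU^\top)\hat U\|\le26\eta$, and likewise for $\hat V$. Let $\hat{\mathbb T}=\{\hat UB^\top+B'\hat V^\top\}$. Every $B\in\hat{\mathbb T}$ has rank at most $2r$. Its component $(I-UU^\top)B(I-VV^\top)$ orthogonal to $\mathbb T$ also has rank at most $2r$, and has Frobenius norm at most $52\eta\|B\|_F$.

Now let $v\le f_*$, and let $\widetilde{\mathbb E}\in\mathcal P_j(v,G)$ satisfy (3). Write $H=PQ^\top-A_G=H_1+H_2$, where $H_1$ is the projection onto $\hat{\mathbb T}$. Since $A_G\in\hat{\mathbb T}$,
$$H_2=P'Q'^\top,\qquad P'=(I-\hat U\hat U^\top)P,\quad Q'=(I-\hat V\hat V^\top)Q .$$

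A positive semidefinite quadratic form is a sum of squares. So any inequality between quadratic forms on $\hat{\mathbb T}$ can be applied to $H_1$ under $\widetilde{\mathbb E}$. Let $H_0$ be the projection of $H_1$ onto $\mathbb T$. Multiplication by $w$ or $1-w$ does not increase the seminorm of a vector of degree at most 2, because $w_i^2=w_i$. Lemma 2(a) and (8) therefore give
$$[\![w\circ\mathcal X(H_1)]\!]\le[\![w\circ\mathcal X(H_0)]\!]+[\![\mathcal X(H_1-H_0)]\!]\le(\sqrt\eta+74\eta)\sqrt n\,[\![H_1]\!]\le\tfrac12[\![\mathcal X(H_1)]\!].$$
Consequently
$$[\![\mathcal X(H_1)]\!]\le2[\![(1-w)\circ\mathcal X(H_1)]\!].\tag{10}$$

*Step 2: expanding the objective.* Put $J=(Y-A_G)/\mu=(\mathcal X^*\hat\xi+G)/\lambda$. It has the singular vectors of $Y$ and singular values $\min(\sigma_k(Y)/\mu,1)$. Hence $\langle J,A_G\rangle=\|A_G\|_*$. Define
$$a=e-\hat\xi,\qquad u=\tfrac12(\|P\|_F^2+\|Q\|_F^2)-\langle J,PQ^\top\rangle .$$
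Then $b=a+\mathcal X(H)$, and direct expansion gives the polynomial identity
$$\ell_G-f_*=\tfrac12\|a\|^2+\lambda u+\langle\hat\xi,b\rangle.\tag{11}$$

Let $u'=\frac14(\|P'\|_F^2+\|Q'\|_F^2)$. We have $\|J\|\le1$, and $J$ has norm at most $1/2$ on the complement of $\hat U,\hat V$. So $u-u'$ is a positive semidefinite quadratic form. It follows that $u$ and $u^2-u'^2=(u-u')(u+u')$ are sums of squares. Lemma 2(b) gives
$$[\![\mathcal X(H_2)]\!]\le4\sqrt\nu\,[\![u]\!].\tag{12}$$

*Step 3: using the constraint $\ell_G\le v$.* Put $\beta=[\![b]\!]+\tau$. For $q\in\{1,u\}$ we have $\sum_i[\![w_iq]\!]^2\le j[\![q]\!]^2$. Split $b=w\circ b+(1-w)\circ b$, and use Cauchy–Schwarz, $\|\hat\xi\|_\infty\le\tau$ and (3):
$$|\widetilde{\mathbb E}\,q\langle\hat\xi,b\rangle|\le\tau\sqrt j\,[\![q]\!][\![b]\!]+\tau\sqrt n\,[\![q]\!]\,\tau\sqrt{j/n}=\tau\sqrt j\,\beta\,[\![q]\!].$$
Both choices of $q$ are sums of squares, so $\widetilde{\mathbb E}\,q(v-\ell_G)\ge0$. With (11), the two choices yield
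$$\tfrac12[\![a]\!]^2+f_*-v\le\tau\sqrt j\,\beta,\qquad\lambda[\![u]\!]\le\tau\sqrt j\,\beta.\tag{13}$$
By (5),
$$\frac{\tau^2j\nu}{\lambda^2}\le\frac{CrL^2(n+L^{3/2}d\sqrt n)}{\varepsilon n^2}\le\frac1{1600}.$$
Hence (12) and (13) give $[\![\mathcal X(H_2)]\!]\le\beta/10$.

*Step 4: conclusion.* We have $\mathcal X(H_1)=b-a-\mathcal X(H_2)$ and $j\le n$. So (3) and (10) give $[\![\mathcal X(H_1)]\!]\le2(\tau+[\![a]\!]+\beta/10)$. Therefore $\beta\le3(\tau+[\![a]\!]+\beta/10)$, which implies $\beta\le5(\tau+[\![a]\!])$. By (13),
$$f_*-v\le5\tau\sqrt j\,(\tau+[\![a]\!])-\tfrac12[\![a]\!]^2\le18j\tau^2 .$$
This proves (9).

### A.3 Part 3: the exact variant

Suppose only that $n\ge C_0L^2n_{\rm stat}$. Apply (8) to the records outside $S$, for each set $S$ with $|S|\le3K$. There are at most $(n+1)^{3K}$ such sets. With probability at least $1-C/n$, it follows that
$$\|\mathcal X(H)\|\le2\|\mathcal X(H)_{S^c}\|$$
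for all these $S$ and all $H$ of rank at most $2r$.

Take a real feasible point, with $b$ supported on $S$ and $|S|\le j\le3K$. Then $\mathcal X(H)_{S^c}=-a_{S^c}$, so $\|b\|\le3\|a\|$. By (11),
$$f_*-\ell_G\le3\tau\sqrt j\|a\|-\tfrac12\|a\|^2\le5j\tau^2 .$$
Also $F_j\le f_*$, as in Step 1 of Part 2.

### A.4 Part 4: accuracy

A standard Gaussian $m\times k$ matrix with $m\ge k$ has all singular values within $\sqrt k+x$ of $\sqrt m$, with probability at least $1-2e^{-x^2/2}$. So Step 1 of the algorithm passes with probability at least $1-C/n$.

Condition on the tilts and apply Lemma 3 to all $2N$ of them. By Part 2 or Part 3, for each tilt the numbers $f_*,F_1,\dots,F_{3K}$ lie in an interval of length $\Gamma$. Thus $s=0$, and Step 3 passes with probability at least $1-1/n$. By (7),
$$\|\operatorname{slope}(\bar F)-\operatorname{slope}(f_*)\|_F\le K\Delta .$$

By Lemma 3, at every tilt $f_*(G)=-\langle G,M\rangle+\phi(G)$, where
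$$\phi(G)=\min_{\|A-M\|_F\le3\sigma}\{\mathcal L_0(A)-\langle G,A-M\rangle\}.$$
For fixed data, the odd part of $\phi$ is $3\sigma$-Lipschitz on the whole space and has Gaussian mean zero. By Gaussian concentration, it is at most $C\sigma t\sqrt L$ in absolute value at all tilts, with probability at least $1-C/n$. The slope depends only on the odd part, so (7) gives $\|\operatorname{slope}(f_*)-M\|_F\le C\sigma\sqrt L$.

Finally, $\Delta\le C\sigma L^{3/2}\sqrt{rd}/n$. The added noise has spectral norm at most $C\Delta L\sqrt d/\varepsilon$ with probability at least $1-C/n$. Inequality (1) now gives (6). ∎

## B Proof of Theorem 2

Identify $\mathbb S$ with $\mathbb R^p$, where $p=rd$, so that $y_i=\langle x_i,\theta\rangle+\xi_i$. Draw $\theta\sim\mathcal N(0,\varsigma^2I_p)$ with $\varsigma\sqrt p=4\alpha$. Let $\hat\theta$ be the projection of $\widetilde M$ onto the ball of radius $60\alpha$ in $\mathbb S$. Since $\mathbb E\|\theta\|^4\le768\alpha^4$,
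$$\mathbb E\|\hat\theta-\theta\|^2\le\alpha^2+10^{-4}(120\alpha)^2+\frac{4\,\mathbb E\|\theta\|^4}{(60\alpha)^2}\le4\alpha^2 .$$

Integration by parts in the posterior gives
$$\mathbb E\Big\langle\hat\theta-\theta,\ \sum_i\xi_ix_i/\sigma^2-\theta/\varsigma^2\Big\rangle=p .$$
The term containing $\theta/\varsigma^2$ is at most $p/2$ in absolute value. So $T_i=\xi_i\langle x_i,\hat\theta-\theta\rangle$ satisfies $\sum_i\mathbb ET_i\ge p\sigma^2/2$. By Cauchy–Schwarz this sum is at most $2\alpha\sigma\sqrt{np}$, which gives the first term of $\mathcal R$.

Define $T_i'$ like $T_i$, but compute $\hat\theta$ after resampling record $i$. Then $\mathbb ET_i'=0$ and $\mathbb E|T_i'|\le2\sigma\alpha$. Given $\theta$ and both data sets, both variables are bounded in absolute value by $B_i=|\xi_i|\|x_i\|(60\alpha+\|\theta\|)$. Applying privacy to their positive and negative parts gives
$$\mathbb ET_i\le\mathbb ET_i'+2\varepsilon\mathbb E|T_i'|+2\delta\mathbb EB_i\le4\varepsilon\sigma\alpha+128\delta\sigma\alpha\sqrt p\le132\varepsilon\sigma\alpha .$$
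Summing over $i$ gives the second term of $\mathcal R$.

If $n<p$, the posterior variance along the kernel of the design is $\varsigma^2$. Letting $\varsigma\to\infty$ contradicts the hypothesis. Finally, when $\delta\le\varepsilon$, changing $k$ records changes the output law by at most
$$k(e^\varepsilon-1+\delta)\le3k\varepsilon\tag{14}$$
in total variation. Comparing two matrices more than $2\alpha$ apart gives $n\ge c/\varepsilon$. ∎

## C Proof of Theorem 3

Suppose such an estimator exists, and identify $\mathbb S$ with $\mathbb R^p$.

*Step 1: amplifying the accuracy.* Consider noiseless records $(x_i,\langle x_i,\theta\rangle)$ with standard Gaussian $x_i$, and suppose we know that $\|\theta-\theta_0\|\le R_0$. Append fresh Gaussian columns to each $x_i$, transform each response affinely, and add noise. This produces trace regression records for $M_\circ+(R/R_0)(\theta-\theta_0)$. The estimator therefore gives a point within $R_0/6$ of $\theta$ with probability at least $2/3$.

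Run it on $O(\log n)$ disjoint batches, and select an output within $R_0/3$ of a majority of the outputs. With probability at least $1-1/n$, such an output exists and is within $R_0/2$ of $\theta$.

Start from $\theta_0=0$ and $R_0=n$, and repeat on fresh batches $O(\log n)$ times. This gives a polynomial-time estimator $\hat\theta$ that uses $N=O(n\log^2n)$ records. Its error is at most $1/100$ with probability $1-o(1)$ whenever $\|\theta\|\le n$. Each response enters only one run, so $\hat\theta$ is weakly $(\varepsilon,\delta)$-DP.

*Step 2: the test.* Given $\mathbf X\in\mathbb R^{N\times p}$, draw $\theta\sim\mathcal N(0,I_p)$ and accept if $\|\hat\theta(\mathbf X,\mathbf X\theta)-\theta\|\le1/100$. A Gaussian matrix is accepted with probability $1-o(1)$.

Let $\rho=N^{1/2+\gamma}/p$. The hypothesis gives $\varepsilon\le p\,n^{-3/2-3\gamma/2}$, so $\varepsilon N\rho\to0$. Suppose first that $\rho\le1$, and let $\pi$ be the acceptance probability under the planted law.

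Put $\theta'=\theta+h/10$. Given $\mathbf X$ and $h$, the laws of $\theta$ and $\theta'$ are within $0.04$ in total variation. So $\hat\theta(\mathbf X,\mathbf X\theta')$ is within $1/100$ of $\theta'$ with probability at least $\pi-0.04$.

The vectors $\mathbf X\theta$ and $\mathbf X\theta'$ differ only on the support of $\mathbf Xh=s$, whose expected size is $N\rho$. By (14), $\hat\theta(\mathbf X,\mathbf X\theta)$ is within $1/100$ of $\theta'$ with probability at least $\pi-0.04-3\varepsilon N\rho$. This event is disjoint from acceptance. Hence $\pi\le0.52+o(1)$, which contradicts Conjecture 1.

If $\rho>1$, then $\varepsilon N\to0$. The same argument, with Gaussian $\mathbf X$ and any fixed $h$, contradicts Step 1 directly. ∎

*Remark (low-degree evidence).* Mao and Wein (2021) express the degree-$m$ part of the squared norm of the likelihood ratio as
$$\mathbb E\langle h,h'\rangle^m\sum_{\alpha\in\mathbb N^N,\,|\alpha|=m}\ \prod_i\big(\mathbb E\,\mathrm{He}_{\alpha_i}(s_1)\big)^2,$$
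where $h'$ is an independent copy of $h$ and the $\mathrm{He}_k$ are the orthonormal Hermite polynomials. For our law, $\mathbb E\,\mathrm{He}_k(s_1)=0$ for $1\le k\le3$, and $|\mathbb E\,\mathrm{He}_k(s_1)|\le(Ck)^{k/2}\rho^{1-k/2}$ for $k\ge4$. Only indices $\alpha$ with support size $l\le m/4$ contribute, and there are at most $2^mN^l$ for each $l$. Since $N\rho^2\ge1$ and $\mathbb E\langle h,h'\rangle^m\le(m/p)^{m/2}$, the display is at most $(Cm^6N^{-2\gamma})^{m/4}$. The degrees $1\le m\le N^{\gamma/4}$ therefore contribute $o(1)$ in total.

## D Proof of Theorem 4

By Theorem 1, we need only treat $n>rd/\varepsilon$.

*Privacy.* The two halves are disjoint, so it suffices to consider the second half with $\widetilde M_0$ fixed. For neighbours, $\|\widehat B-\widehat B'\|\le\Delta'$. Hence $\hat\mu$ is $\varepsilon/2$-DP.

Except with probability $\delta/2$, we have $\hat\mu\ge\sigma_{2r+1}(\widehat B)+\Delta'$. Both thresholded matrices then have rank at most $2r$, and by (2) they are within $2\sqrt r\Delta'$. Composition with the Gaussian mechanism proves privacy.

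*Accuracy.* Each of the following holds with probability at least $1-C/n$, for large enough $C_2,C_3$.

- The matrix $B=M-\widetilde M_0$, which has rank at most $2r$, satisfies $\|B\|_F\le\varrho$.
- No summand in Step 1 is rescaled.
- $\|\widehat B-B\|\le C\varrho\sqrt{dL/n}$. Indeed, for unit vectors $x,z$, the variables $(y_i-\langle X_i,\widetilde M_0\rangle)x^\top X_iz$ have mean $x^\top Bz$ and sub-exponential norm $O(\varrho)$. Apply Bernstein's inequality on $1/4$-nets.
- $\hat\mu\le\|\widehat B-B\|+(K+1)\Delta'$.
- The added noise has spectral norm at most $C\sqrt{rd}\,\Delta'L/\varepsilon$.

Since $\|\mathcal S_{\hat\mu}(\widehat B)-\widehat B\|\le\hat\mu$, inequality (1) gives
$$\|\widetilde M-M\|_F\le C\varrho\Big(\sqrt{\frac{rdL}n}+\frac{L^2rd}{n\varepsilon}\Big).\qquad∎$$

## E Proofs of Technical Lemmas

### E.1 Proof of Lemma 1

The sets $\mathcal P_j(v,G)$ increase with $j$ and $v$. Suppose $Z,Z'$ differ in record $i$ and $\widetilde{\mathbb E}\in\mathcal P_j(v,G)$. Define $\widetilde{\mathbb E}'q=\widetilde{\mathbb E}[q|_{w_i=1}]$. Modulo $w_i^2-w_i$,
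$$(j+1)-1-\sum_{l\ne i}w_l=\Big(j-\sum_lw_l\Big)+w_i^2 ,$$
so $\widetilde{\mathbb E}'\in\mathcal P_{j+1}(v,G)$. The substitution removes the $i$-th term on the left of (3) and preserves the others. Hence $f_{j+1}(Z',G)\le f_j(Z,G)$. Any $F_j$ in the stated intervals then satisfy
$$F_{j+1}(Z')\le f_{2j+4}(Z')\le f_{2j+3}(Z)\le F_j(Z).$$

It remains to compute a number in $[f_{k+1},f_k]$ for $k\ge4$. The form $\ell_G$ is positive definite, so a linear change of variables turns $\ell_G\le v$ into the unit ball. Take as coordinates the moments of monomials that are multilinear in $w$. The constraints bound all of them by 1.

The uniform law on $\{w\in\{0,1\}^n:\sum_iw_i\le3\}\times\text{ball}$ has rational moments of polynomial bit length and makes all constraint matrices positive definite. So the feasible set contains a known ball of radius $2^{-\mathrm{poly}}$. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) therefore computes the minimum of the left side of (3) to within $\tau^2/(3n)$ in polynomial time.

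Accept $v$ if the computed value is at most $(k+\frac12)\tau^2/n$. Grid points $v\ge f_k$ are accepted, and grid points $v<f_{k+1}$ are rejected. The point $w=0$, $P=Q=0$, $e=y$ shows that $f_k\le\|y\|^2/2+\tau^2$. Treating $0$ as rejected, bisection finds an accepted grid point whose predecessor is rejected. This point lies in $[f_{k+1},f_k]$. ∎

### E.2 Proof of Lemma 2

We use two consequences of the matrix Chernoff and Bernstein inequalities (Tropp, 2015, Theorems 5.1.1 and 6.1.1). Take at most $n$ independent matrices $Y_i$ of dimensions at most $n^2$, with $\|Y_i\|\le\Lambda$ and $n\ge L$. With probability at least $1-n^{-10}$,
$$\Big\|\sum_iY_i\Big\|\le C\Big(\Big\|\sum_i\mathbb EY_i\Big\|+\Lambda L\Big)\quad\text{if all }Y_i\succeq0,\tag{15}$$
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|\le C\Lambda\sqrt{nL}.\tag{16}$$
By truncation, (15) also holds for unbounded $Y_i\succeq0$ on the event $\max_i\|Y_i\|\le\Lambda$.

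*Step 1: a block matrix.* Let $p=\dim\mathbb T\le2rd$. Let $x_i\sim\mathcal N(0,I_p)$ be the coordinates of the projection of $X_i$ onto $\mathbb T$, and put $\Xi_i=x_ix_i^\top-I$. Define the symmetric block matrix $\mathbf B$ by $\mathbf B_{ii}=0$ and $\mathbf B_{il}=\Xi_l\Xi_i$ for $i\ne l$. The reversed order of the factors is essential. We claim that
$$\|\mathbf B\|\le CL^3(n+rd\sqrt n).\tag{17}$$

With probability at least $1-C/n$, for $\omega=C(p+L)$,
$$\max_i\|x_i\|^2\le\omega,\qquad\max_{i\ne l}\langle x_i,x_l\rangle^2\le C\omega L,\qquad\Big\|\sum_ix_ix_i^\top\Big\|\le Cn .$$
On this event, $\Xi_i^2\preceq\omega x_ix_i^\top+I$ and $\|\Xi_i\|_F^2\le2\omega^2$. For any fixed matrix $B$, we also have $\mathbb E\langle\Xi_i,B\rangle^2\le2\|B\|_F^2$. Apply (15) to $\operatorname{vec}(\Xi_i)\operatorname{vec}(\Xi_i)^\top$. It shows that the Gram matrix $(\langle\Xi_i,\Xi_l\rangle)_{i,l}$ has norm at most $C(n+\omega^2L)$.

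Fix disjoint index sets $I,I'$ and condition on $(x_l)_{l\in I'}$. The block rows $R_i=(\Xi_l\Xi_i)_{l\in I'}$, for $i\in I$, are then independent. For $z=(z_l)_{l\in I'}$, coordinate $k$ of $R_iz$ equals $\langle\Xi_i,\sum_l\Xi_l\mathbf e_kz_l^\top\rangle$, where $\mathbf e_k$ is a standard basis vector. Hence
$$\mathbb E\|R_iz\|^2\le2\sum_{l,l'}\langle\Xi_l,\Xi_{l'}\rangle\langle z_l,z_{l'}\rangle\le C(n+\omega^2L)\|z\|^2 .$$
Since $\Xi_lx_i=\langle x_l,x_i\rangle x_l-x_i$, on the event above we also have
$$R_iR_i^\top\preceq\sum_{l\in I'}\big(2\omega\langle x_l,x_i\rangle^2x_lx_l^\top+2\omega x_ix_i^\top+\Xi_l^2\big)\preceq C\omega^2Ln\cdot I_p .$$
Applying (15) to $R_i^\top R_i$ gives $\|\mathbf B_{II'}\|\le C(n+\omega L\sqrt n)$.

Place the indices at the leaves of a balanced binary tree, and apply this bound to the $n-1$ pairs of siblings. The pairs at one depth form a block diagonal matrix. Summing over the $O(L)$ depths proves (17).

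*Step 2: part (a).* Let $h$ be the coordinate vector of $H$. Put $z=\sum_iw_i\Xi_ih$ and $S=\widetilde{\mathbb E}\sum_iw_i\langle x_i,h\rangle^2=[\![w\circ\mathcal X(H)]\!]^2$. Then
$$S=\widetilde{\mathbb E}\langle h,z\rangle+\sum_i[\![w_ih]\!]^2\le[\![h]\!][\![z]\!]+j[\![h]\!]^2 .$$
Because $h^\top\Xi_i\Xi_lh=h^\top\Xi_l\Xi_ih$,
$$[\![z]\!]^2=\sum_i[\![w_i\Xi_ih]\!]^2+\widetilde{\mathbb E}\sum_{i\ne l}(w_ih)^\top\mathbf B_{il}(w_lh)\le\omega S+j(1+\|\mathbf B\|)[\![h]\!]^2 .$$
Using $[\![h]\!]\sqrt{\omega S}\le(S+\omega[\![h]\!]^2)/2$, we obtain
$$S\le\Big(\omega+2j+2\sqrt{j(1+\|\mathbf B\|)}\Big)[\![h]\!]^2 .$$
Since $j\le CL/\varepsilon$, (5) and (17) make the factor in parentheses at most $\eta n$.

*Step 3: part (b).* Let $\mathbf N=\sum_i(X_i\otimes X_i-\mathbb E[X_i\otimes X_i])$. Apply (16) after truncating at $\|X_i\|^2\le CdL$, which changes each mean by at most $d/n$ in norm. This gives $\|\mathbf N\|\le CL^{3/2}d\sqrt n$ with probability at least $1-C/n$.

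If $p_k,q_k$ are the columns of $P',Q'$, then
$$\|\mathcal X(P'Q'^\top)\|^2=n\sum_{k,l}\langle p_k,p_l\rangle\langle q_k,q_l\rangle+\sum_{k,l}(p_k\otimes p_l)^\top\mathbf N(q_k\otimes q_l).$$
The inequalities $2xy\le x^2+y^2$, $\langle x,y\rangle^2\le\|x\|^2\|y\|^2$ and $2x^\top\mathbf Ny\le\|\mathbf N\|(\|x\|^2+\|y\|^2)$ each have a sum of squares as their difference. So under $\widetilde{\mathbb E}$ the display is at most $\frac12(n+\|\mathbf N\|)\,\widetilde{\mathbb E}(\|P'\|_F^4+\|Q'\|_F^4)$. This proves (b). ∎

### E.3 Proof of Lemma 3

*Step 1: a fixed point.* Call $(\mathcal X,\xi)$ *good* if (8) holds, $\|\xi\|\le2\sigma\sqrt n$ and $\|\mathcal X^*\xi\|\le\eta\lambda$. For $n\ge C_0rdL$, this has probability at least $1-e^{-20dL}$. Define
$$E(A)=\mathcal D(A-M)+(\mathcal X^*\xi+G)/n,\qquad\Phi(A)=\mathcal S_\mu(M+E(A))$$
on the closed set $\Omega=\{A:\operatorname{rank}A\le2r,\ \|A-M\|_F\le3\sigma\}$.

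For good data and $A\in\Omega$, we have $\|E(A)\|_{(3r)}\le7\eta\sigma$. So $\sigma_r(E(A))<\mu$, and $\Phi(A)$ has rank at most $2r$. The matrix $\Phi(A)-M$ has rank at most $3r$ and is within $\mu$ of $E(A)$ in spectral norm. Its Frobenius norm is therefore at most $(7\eta+\sqrt3)\sigma$.

Thus $\Phi$ maps $\Omega$ to itself. By (2) and (8), it is an $\eta$-contraction. Its fixed point $A=A_G$ satisfies the optimality condition for the convex function $\mathcal L_G$, and $Y=M+E(A)$. For data that are not good, set $A=M$.

*Step 2: residuals.* Let $A^{(i)}$ be the corresponding matrix when $X_i$ and $\xi_i$ are replaced by zero. These data are also good with probability at least $1-e^{-20dL}$. Adding the optimality inequalities for $A$ and $A^{(i)}$ gives
$$|\hat\xi_i|\le|y_i-\langle X_i,A^{(i)}\rangle| .$$
Given $A^{(i)}$, the residual on the right is centred Gaussian with variance at most $10\sigma^2$. A union bound gives $\|\hat\xi\|_\infty\le\tau$.

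*Step 3: spectral norm.* Take $1/4$-nets of the unit spheres in $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$. Their outer products form a set of at most $9^{2d}$ matrices $W$, and $\|E(A)\|\le2\max_W|\langle E(A),W\rangle|$.

Fix $W$ and put $g=\mathcal X(W)$. Let $g'$ be an independent copy of $g$, and set $X_i'=X_i+(g_i'-g_i)W$. Primes denote objects built from $(\mathcal X',\xi)$. For any $B$, write $B-M=h(B)W+B_\perp$ with $B_\perp\perp W$, and put
$$\zeta(B)=\xi-\mathcal X(B_\perp)=\xi-\mathcal X'(B_\perp).$$
Then
$$E(B)=h(B)\,\mathcal DW+B_\perp+(\mathcal X^*\zeta(B)+G)/n.\tag{18}$$

The vector $g$ is independent of $\zeta(A')$, and $g'$ is independent of $\zeta(A)$. For good data, $\zeta(A)$ and $\zeta(A')$ have norm at most $6\sigma\sqrt n$. So with probability at least $1-Ce^{-20dL}$, both data sets are good and
$$|\langle g,\zeta(A')\rangle|\vee|\langle g',\zeta(A)\rangle|\le C\sigma\sqrt{ndL}\le\eta\lambda .$$
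By a union bound, we may assume this for every $W$.

Put $x=\|A-A'\|_F$ and $h=h(A)$. Since $W\perp A_\perp-A'_\perp$, (8) gives $|\langle g,\zeta(A)-\zeta(A')\rangle|\le\eta nx$, and the same holds for $g'$. Hence
$$|\langle g,\zeta(A)\rangle|\le\eta n(\mu+x).\tag{19}$$
By (18),
$$E(A)-E'(A)=h(\mathcal D-\mathcal D')W+n^{-1}\langle g-g',\zeta(A)\rangle W .$$
Using (2) and the contraction property of $\Phi'$,
$$x\le\|E(A)-E'(A)\|_{(4r)}+\eta x\le2\eta(|h|+\mu+x).$$
Thus $x\le|h|+\mu$. Now (18) and (19) give
$$|\langle E(A),W\rangle|\le\eta|h|+\eta(\mu+x)+\eta\mu\le3\eta(|h|+\mu).$$
Finally, $|h|\le\|A-M\|\le\|E(A)\|+\mu$. Maximizing over $W$ yields $\|E(A)\|\le6\eta(\|E(A)\|+2\mu)$, and so $\|E(A)\|\le13\eta\mu$. ∎
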